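# GRAPHLET EMBEDDINGS BEYOND THE MONTE CARLO RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph Sampling and Averaging (GSA-$\varphi$) represents a graph by averaging $m$ features over $s$ sampled subgraphs of size $k$. With random features, squared distances between representations approach the squared MMD at rate $m^{-1/2}+s^{-1/2}$. We improve both terms for the Gaussian kernel by grouping its Fourier frequencies according to isomorphism type. For frequency scale $\sigma=O(1/k)$, uniform sampling and $s\ge k$, the rate becomes $m^{-3/2}+(ks)^{-1/2}$. More generally, if $\sigma=O(k^{-\beta})$ with $\beta>1/2$, the feature error is $O(m^{1/2-2\beta})$ for all graphs at once, with a constant independent of $k$. We prove that no embedding of graphs in $\mathbb R^m$ has a better exponent. For $\beta\le1$ and $s\geq k$, the sampling term is optimal as well.

**Index Terms**— Graph kernels, Random features, Maximum mean discrepancy

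## 1. INTRODUCTION

Large graphs, such as proteins or social networks, can be compared through the small patterns they contain. Formally, a *graphlet* is a graph $F$ on the nodes $\{1,\dots,k\}$, identified with its edge set. It has $|F|\le d=\binom k2$ edges. A sampler $S_k$ turns a graph $\mathcal G$ with $v\ge k$ nodes into a probability law $S_k(\mathcal G)$ on graphlets. Two graphs are then compared by the maximum mean discrepancy (MMD) between their laws.

### 1.1. Approximating the MMD

The GSA-$\varphi$ algorithm of Ghanem, Keriven and Tremblay [1] draws $F_1,\dots,F_s$ independently from $S_k(\mathcal G)$ and returns $\mathbf z=\frac1s\sum_i\varphi(F_i)\in\mathbb R^m$. Their main theorem concerns maps built from $m$ iid features bounded by 1. For two given graphs, with probability at least $1-\delta$,

$$\Big|\|\mathbf z-\mathbf z'\|^2-\mathrm{MMD}^2\Big|\le\frac{4\sqrt{\log(6/\delta)}}{\sqrt m}+\frac{8\big(1+\sqrt{2\log(3/\delta)}\big)}{\sqrt s}.\tag{1}$$

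For iid features, the central limit theorem rules out a better power of $m$. However, $\varphi$ is chosen by the user. We keep the algorithm and the Gaussian MMD of [1], and look for the best rate that any $\varphi$ can reach.

### 1.2. Related work

Earlier results fall into three groups. The first sharpens the analysis of random Fourier features [2]. Uniform kernel and MMD bounds appear in [3, 4], and recently for data on manifolds in [5]. Their additive errors remain of Monte Carlo order in $m$.

The second obtains faster rates by quadrature or Taylor expansion [6, 7], or by landmarks [8]. These guarantees depend on the input dimension, here of order $k^2$, or on how well the landmarks cover the data.

The third exploits invariance, which is known to help in tensor product problems [9], random feature regression [10] and MMD estimation [11, 12]. Closest to our construction, Borovitskiy et al. [13] expand kernels on graphs in Walsh functions, and average them over node permutations by Monte Carlo. To our knowledge, none of these works gives a rate faster than $m^{-1/2}$ uniformly in the graphlet size.

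**Contribution:** we give feature maps for GSA-$\varphi$ that:

- replace $m^{-1/2}$ in (1) by $m^{1/2-2\beta}$, simultaneously for all graphs;
- gain a factor $k^{1/2-\beta}$ in the leading sampling term under uniform sampling;
- have optimal exponents, with $\beta=1/2$ as the threshold for beating Monte Carlo.

## 2. BACKGROUND

### 2.1. Symmetric samplers

We write $Pf=\mathbb E_{F\sim P}f(F)$, and $\pi$ denotes a uniform permutation of the $k$ nodes. A law $P$ is *symmetric* if it is invariant under relabelling. The *uniform sampler* picks an ordered tuple of $k$ distinct nodes uniformly and returns the induced graphlet, so its law is symmetric. Any other sampler, such as a random walk, becomes symmetric once its output is relabelled at random.

A *type* $T$ is an isomorphism class of graphlets. It has $n_T$ members, each with $|T|$ edges.

### 2.2. The Gaussian kernel on graphlets

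The Gaussian map $\varphi_{Gs}$ of [1] applies frequencies drawn from $\mathcal N(0,\sigma^2\mathbf I)$ to the flattened adjacency matrix. Its features are bounded by $\sqrt2$, so (1) applies up to a factor 2. Its kernel is

$$\kappa(F,F')=e^{-\lambda|F\triangle F'|},\qquad\lambda=\sigma^2 .$$

We put $\Lambda=\lambda d$. Graphlets can differ in order $k^2$ pairs, so the natural scale is $\sigma\asymp1/k$.

We use the Walsh expansion of $\kappa$ (see [13]). Let $\chi_H(F)=(-1)^{|H\cap F|}$, and let $H$ be an Erdős–Rényi graph $G(k,p)$ with $p=(1-e^{-\lambda})/2\le\lambda/2$. Independence of the edges gives $\kappa(F,F')=\mathbb E_H\chi_H(F)\chi_H(F')$. Hence

$$\mathrm{MMD}(P,Q)^2=\mathbb E_H\,(P\chi_H-Q\chi_H)^2.\tag{2}$$

The frequency $H$ has type $T$ with probability $q_T=n_Tp^{|T|}(1-p)^{d-|T|}$.

## 3. METHOD

### 3.1. Proposed approach

For symmetric laws, the integrand in (2) depends only on the type of $H$. One coordinate can therefore account exactly for all frequencies of a given type. We spend half of the coordinates on the heaviest types and sample the rest.

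Treating a head exactly and a tail at random is a classical device, used for example in trace estimation [14]. The main work is to show that this particular tail is small uniformly in $k$.

### 3.2. Two choices of $\varphi$

**Parity features.** Suppose $H$ has $u=u(H)>0$ non-isolated nodes. Place the same copy of $H$ on each of $\lfloor k/u\rfloor$ disjoint blocks of $u$ consecutive nodes. Let $\psi_H$ be the average of the functions $\chi$ of these copies, and let $\psi_\emptyset=1$. Then $|\psi_H|\le1$, and $P\psi_H=P\chi_H$ for symmetric $P$. For a type $T$, let $\psi_T=\psi_H$ for one fixed $H\in T$.

Let $n=\lfloor m/2\rfloor$. Let $\mathcal K$ contain the $n$ types with largest $q_T$, or all types if there are fewer. Put $\tau=1-\sum_{T\in\mathcal K}q_T$. Draw $H_1,\dots,H_n$ independently from $G(k,p)$ conditioned on having type outside $\mathcal K$, and set

$$\varphi_{par}=\Big(\big(\sqrt{q_T}\,\psi_T\big)_{T\in\mathcal K},\ \big(\sqrt{\tau/n}\,\psi_{H_j}\big)_{j\le n}\Big).$$

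The second block is omitted if $\tau=0$. We have $\|\varphi_{par}(F)\|\le1$. The frequencies and weights are chosen once, without looking at the data. After that, one evaluation costs $O(mk^2)$, as for $\varphi_{Gs}$, and involves no isomorphism test.

**Count features.** This map is needed only when $\sigma k$ exceeds a power of $m$. It is a symmetrized variant of Taylor features [7]. Let $N_T(F)$ count the $H\in T$ with $H\subseteq F$, and put

$$\omega=e^{2\lambda}-1,\qquad g_T(F)=e^{-\lambda|F|}\,\omega^{|T|/2}\,n_T^{-1/2}N_T(F).$$

Since $\kappa(F,F')=e^{-\lambda|F|-\lambda|F'|}\sum_{H\subseteq F\cap F'}\omega^{|H|}$, we have

$$\bar\kappa(F,F'):=\mathbb E_\pi\kappa(F,\pi F')=\sum_Tg_T(F)g_T(F').\tag{3}$$

For a fixed integer $r$, let $g=(g_T)_{|T|<r}$. With $F^c$ the complement graph, set

$$\varphi_{cnt}(F)=\begin{cases}(g(F),0)&\text{if }|F|\le d/2,\\(0,g(F^c))&\text{otherwise.}\end{cases}$$

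By (3), $\|\varphi_{cnt}(F)\|\le1$. The number of coordinates is bounded in terms of $r$ alone, and one evaluation costs $O_r(k^{2r})$.

### 3.3. Efficiency of the new features with GSA-$\varphi$

**Theorem 1.** *Fix $R>0$ and $\beta>1/2$. There is a constant $C=C(R,\beta)$ such that, for all $k,m\ge2$ and $0<\sigma\le Rk^{-\beta}$, one of the two maps above has at most $m$ coordinates and satisfies (a)–(c). The choice depends only on $R,\beta,k,m,\sigma$, and is always $\varphi_{par}$ when $\beta\ge1$. Let $\delta\in(0,1)$ and $\ell=\log(4/\delta)$.*

*(a) With probability at least $1-\delta/2$, for all symmetric laws $P,Q$,*

$$\Big|\|P\varphi-Q\varphi\|^2-\mathrm{MMD}(P,Q)^2\Big|\le C\sqrt\ell\;m^{1/2-2\beta}.$$

*(b) With the supremum taken over symmetric laws,*

$$\mathbb E\sup_{P,Q}\Big|\|P\varphi-Q\varphi\|-\mathrm{MMD}(P,Q)\Big|\le Cm^{-\beta}.$$

*(c) Let $\mathbf z,\mathbf z'$ represent two graphs, using independent samples from a symmetric sampler. With probability at least $1-\delta$,*

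$$\Big|\|\mathbf z-\mathbf z'\|^2-\mathrm{MMD}^2\Big|\le C\Big(\sqrt\ell\;m^{1/2-2\beta}+\eta\,\mathrm{MMD}+\eta^2\Big),\qquad\eta=\sqrt{\frac{V\ell}{s}}+\frac\ell s .$$

*Here $V=1$ in general, and $V=k^{1-2\beta}$ for the uniform sampler.*

Take $\beta=1$, uniform sampling and fixed $\delta$. Accuracy $\varepsilon$ then needs $m=O(\varepsilon^{-2/3})$ and $s=O(\varepsilon^{-2}/k+\varepsilon^{-1})$, whereas (1) asks for order $\varepsilon^{-2}$ of each.

### 3.4. Optimality

The first bound below applies to every Euclidean embedding of graphs, whether or not it comes from averaging features.

**Theorem 2.** *Fix $R>0$ and $\beta\ge1/2$, and let $\sigma=Rk^{-\beta}$. For every $\gamma>0$ and all sufficiently large $m$, there is a $k$ for which (a) and (b) hold.*

*(a) Use the uniform sampler. For every $v\ge k$ and every map $Z$ from $v$-node graphs to $\mathbb R^m$, some pair of graphs satisfies*

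$$\Big|\|Z(\mathcal G)-Z(\mathcal G')\|^2-\mathrm{MMD}^2\Big|\ge m^{1/2-2\beta-\gamma}.$$

*If $Z$ is random, some fixed pair satisfies this bound in root mean square.*

*(b) For every map $\varphi$ from graphlets to $\mathbb R^m$, there are symmetric laws with $P\varphi=Q\varphi$ and $\mathrm{MMD}(P,Q)\ge m^{-\beta-\gamma}$.*

*(c) If $\beta\le1$, there is $c=c(R)>0$ such that the following holds for all $k\ge2$ and $s\ge1$. Every estimator of $\mathrm{MMD}^2$ based on $s$ uniform samples per graph has, on some pair of graphs, error at least $c\,k^{1/2-\beta}s^{-1/2}$ with probability at least $1/5$.*

| | Feature term | Sampling term |
|---|---|---|
| Bound (1), from [1] | $m^{-1/2}$ | $s^{-1/2}$ |
| Theorem 1 | $m^{1/2-2\beta}$ | $k^{1/2-\beta}s^{-1/2}+s^{-1}$ |
| Theorem 2 (lower bounds) | $m^{1/2-2\beta-o(1)}$ | $k^{1/2-\beta}s^{-1/2}$ |

**Table 1.** Errors on $\mathrm{MMD}^2$ under uniform sampling, for $1/2<\beta\le1$. The feature term is the worst case over $k$.

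At $\beta=1/2$ the lower bound is $m^{-1/2-o(1)}$. So the exponent in (1) cannot be improved for all bounded kernels, whatever the embedding. Symmetry is also necessary, as shown at the end of Section 3.6.

### 3.5. Proof of the concentration inequalities

*Proof of Theorem 1.* The argument has six steps. Steps 1–4 treat $\varphi_{par}$, Step 5 treats $\varphi_{cnt}$, and Step 6 adds the sampling error. Put $A=4\beta+12$. Constants depend only on $R,\beta$ and may change from line to line.

**Step 1: the mass of the tail.** We show that there is $b=b(R,\beta)>0$ such that $\Lambda\le m^b$ implies

$$\tau\le C\big(m^{-A}+k^{-A}m^{1-2\beta}\big).\tag{4}$$

For bounded $m$, (4) is trivial. For bounded $k$, we have $\tau=0$ once $m$ is large. We may therefore assume that $k$ and $m$ both exceed suitable constants.

Let $\theta=1/(2\beta)<1$, $a=(1-\theta)/2$ and $\rho=R^{1/\beta}$, so that $p^\theta\le\rho/k$. For a connected unlabelled graph $\Gamma$ with $u(\Gamma)\in[2,k]$ nodes, put $y_\Gamma=(k^{u(\Gamma)}p^{|\Gamma|})^\theta$. A connected graph on $u$ nodes is obtained by adding edges to one of at most $4^{u-1}$ unlabelled trees. Thus, for large $k$,

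$$\begin{aligned}\sum_{u(\Gamma)=u}y_\Gamma&\le4^{u-1}k^{\theta u}p^{\theta(u-1)}(1+p^\theta)^{u(u-1)/2}\\&\le k^\theta\big(4\rho e^{\rho/2}k^{\theta-1}\big)^{u-1}\le k^{1-a(u-1)} .\end{aligned}$$

Assuming also $k^{-a}\le1/2$, we get $\sum_{u(\Gamma)>L}y_\Gamma\le2k^{1-aL}$ for every integer $L\ge1$. For $L_0=\lceil2/a\rceil$ and $k\ge4$ this sum is at most $1/2$, so

$$\prod_{u(\Gamma)>L_0}(1-y_\Gamma)^{-1}\le2 .$$

A type $T$ is determined by the multiplicities $\nu_\Gamma\in\{0,\dots,k-1\}$ of its components with at least two nodes. A graph of type $T$ contains a copy of the union of those components of $T$ that have more than $L_0$ nodes. A union bound over the placements of this copy gives

$$q_T^\theta\le\prod_{u(\Gamma)>L_0}y_\Gamma^{\nu_\Gamma}.$$

Let $J(L)$ be the number of connected unlabelled graphs with between 2 and $L$ nodes. Fix $L\ge L_0$ with $aL\ge J(L_0)+1+\theta A$. Call $T$ *large* if it has a component with more than $L$ nodes. Singling out one such component and summing over all remaining multiplicities gives

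$$\sum_{T\text{ large}}q_T^\theta\le k^{J(L_0)}\Big(\sum_{u(\Gamma)>L}y_\Gamma\Big)\prod_{u(\Gamma)>L_0}(1-y_\Gamma)^{-1}\le4k^{-\theta A}.$$

The $i$-th heaviest large type therefore has mass at most $(4/i)^{2\beta}k^{-A}$. Since $2\beta>1$, the large types beyond the first $\lfloor n/2\rfloor$ have total mass at most $Ck^{-A}m^{1-2\beta}$.

Now put $J=J(L)$, $b=1/(2J)$ and $t=\lfloor(n/2)^{1/J}\rfloor$. At most $t^J\le n/2$ types are not large and have fewer than $t$ edges. If $\Lambda\le m^b$ and $m$ is large, then

$$\mathbb P(|H|\ge t)\le(e\Lambda/t)^t\le2^{-t}\le Cm^{-A}.$$

We have found at most $n$ types whose complement has mass bounded as in (4). The $n$ heaviest types do at least as well, which proves (4).

**Step 2: infinite $s$, squared distances.** In Steps 2–4, take $\varphi=\varphi_{par}$ and assume (4). If $\tau=0$, the errors in (a) and (b) vanish, so suppose in Steps 2–3 that $\tau>0$.

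Let $\mu=P-Q$ and $f(H)=\sum_F\mu(F)\chi_H(F)$. Write $\|f\|_n^2=\frac1n\sum_jf(H_j)^2$ and $\|f\|_*^2=\mathbb Ef(H_1)^2$. By symmetry, $f$ is constant on types. With $h=\sum_{T\in\mathcal K}q_Tf(T)^2$,

$$\|P\varphi-Q\varphi\|^2=h+\tau\|f\|_n^2,\qquad\mathrm{MMD}^2=h+\tau\|f\|_*^2.\tag{5}$$

We have $f(H)^2=\sum_{F,F'}\mu(F)\mu(F')\chi_H(F\triangle F')$ and $\|\mu\|_1\le2$. Hence

$$\big|\|f\|_n^2-\|f\|_*^2\big|\le4\max_F\Big|\frac1n\sum_j\chi_{H_j}(F)-\mathbb E\chi_{H_1}(F)\Big|.$$

By Hoeffding's inequality and a union bound over the $2^d$ graphlets, the maximum is at most $\sqrt{2(d+\ell)/n}$ with probability at least $1-\delta/2$. Also $0\le f^2\le4$. On this event, the error in (a) is at most

$$4\tau\min\Big(1,\sqrt{2(d+\ell)/n}\Big)\le Cm^{-A}+Ck^{1-A}\sqrt\ell\,m^{1/2-2\beta}.$$

This proves (a).

**Step 3: infinite $s$, distances.** We use a crude form of the argument of Rudelson and Vershynin [15]. Let $\mathcal F$ be the class of all functions $f$ as above, with $\mu$ any signed measure satisfying $\|\mu\|_1\le2$.

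Each $f\in\mathcal F$ is a convex combination of the $2^{d+1}$ functions $H\mapsto\pm2\chi_H(F)$. Following Maurey, average $\lceil16d/\varepsilon^2\rceil$ independent draws from this combination. By Hoeffding's inequality, with positive probability the average is within $\varepsilon$ of $f$ at all $2^d$ frequencies. So for $\varepsilon\le4$, the class $\mathcal F$ has a sup-norm $\varepsilon$-cover of log-cardinality at most $Cd^2/\varepsilon^2$.

Let $Y_t$ be the supremum of $|\|f\|_n^2-\|f\|_*^2|$ over $\{f\in\mathcal F:\|f\|_*\le t\}$. On this set,

$$\|f^2-\tilde f^2\|_n\le2\sqrt{t^2+Y_t}\,\|f-\tilde f\|_\infty .$$

Symmetrization and Dudley's entropy bound, truncated at $\varepsilon=n^{-1/2}$, give

$$\mathbb EY_t\le\frac C{\sqrt n}\Big(1+\int_{n^{-1/2}}^4\frac d\varepsilon\,\mathrm d\varepsilon\Big)\mathbb E\sqrt{t^2+Y_t}\le W\sqrt{t^2+\mathbb EY_t},$$

where $W=Cd\log(2n)/\sqrt n$. It follows that $\mathbb EY_t\le Wt+W^2$.

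If $\|f\|_*\le W$, then $|\|f\|_n-\|f\|_*|\le\sqrt{Y_W}$. If $t/2<\|f\|_*\le t$, with $t=2^iW$ and $i\ge1$, this difference is at most $2Y_t/t$. Each of these bounds has expectation at most $4W$, and $O(\log 2n)$ of them cover $\mathcal F$. Since $\tau>0$ forces $n<2^d$, we obtain

$$\mathbb E\sup_{\mathcal F}\big|\|f\|_n-\|f\|_*\big|\le\min\big(2,\,Ck^6/\sqrt n\big).$$

By (5), the error in (b) is at most $\sqrt\tau$ times this quantity. By (4), it is at most $Cm^{-A/2}+Ck^{6-A/2}m^{-\beta}$. This proves (b).

**Step 4: variance under uniform sampling.** Let $F$ come from the uniform sampler on any graph. We claim that

$$\operatorname{Var}\psi_H(F)\le4u/k,\qquad u=u(H).\tag{6}$$

This is clear if $u=0$ or $u>k/4$. Otherwise, let $U_i$ be the unordered set of sampled nodes in block $i$. Given these sets, the parities of the blocks are independent, with means $\zeta(U_i)$ for a common function $|\zeta|\le1$.

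For $i\ne i'$, the pair $(U_i,U_{i'})$ is a uniform pair of disjoint $u$-subsets of $v$ nodes, that is, a uniform edge of the Kneser graph. On mean-zero functions, the normalized adjacency operator of this graph has eigenvalues [16]

$$(-1)^j\binom{v-u-j}{u-j}\Big/\binom{v-u}{u},\qquad1\le j\le u.$$

Their moduli are at most $u/(v-u)\le u/(k-u)$, which therefore bounds the covariance of two blocks. The variance of the average is at most $\lfloor k/u\rfloor^{-1}+u/(k-u)\le2u/(k-u)$. This proves (6).

Write $\operatorname{Var}\varphi=\mathbb E\|\varphi(F)-\mathbb E\varphi(F)\|^2$, with the features held fixed. Since $\mathbb E_Hu(H)\le2pd$, (6) gives $\operatorname{Var}\varphi\le2\lambda k+\tau$. By (4), for every draw of the features,

$$\operatorname{Var}\varphi\le C\big(k^{1-2\beta}+m^{-A}\big).\tag{7}$$

**Step 5: the range $\Lambda>m^b$.** If $\beta\ge1$, then $\Lambda\le R^2$. In this range $m$ is then bounded, so (4) still holds. We therefore assume $\beta<1$.

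Let $x=|F|/d$, $y=|F'|/d$ and $X=|F\cap\pi F'|$. We first show that, for $k\ge3$,

$$\mathbb E_\pi e^{tX}\le\exp\big(\tfrac54\,t\,d\,xy\big)\qquad\text{for }0\le t\le\frac1{125k}.\tag{8}$$

We combine a colouring with Hölder's inequality, as in [17]. The complete graph splits into $k$ matchings. Hence it splits into $N=25k$ matchings $M$, possibly empty, each with at most $\lceil k/50\rceil$ edges. Let $X_M=|M\cap F\cap\pi F'|$.

Reveal $\pi^{-1}$ on the edges of $M\cap F$, one edge at a time. Before each step, fewer than $k/25$ nodes have been revealed, so the next image is uniform over at least $0.9d$ pairs. It lies in $F'$ with conditional probability at most $y/0.9$. Since $Nt\le1/5$, we have $e^{Nt}-1\le1.11Nt$, and so

$$\mathbb Ee^{NtX_M}\le\exp\big(\tfrac54Nty\,|M\cap F|\big).$$

Hölder's inequality $\mathbb Ee^{tX}\le\prod_M(\mathbb Ee^{NtX_M})^{1/N}$ now gives (8).

Put $\alpha=\beta-1/2\in(0,1/2)$ and $D=\Lambda^\alpha$. Use $r=\lceil A/(\alpha b)\rceil$ in the definition of $\varphi_{cnt}$. Since $\Lambda\le R^2k$, we have $\lambda kD\le C\Lambda^{-\alpha}$. For large $\Lambda$, (8) thus applies to all $t\le2\lambda D$. Taking $t=2\lambda$ gives

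$$\bar\kappa(F,F')\le\exp\big(-\Lambda(x+y-\tfrac52xy)\big).\tag{9}$$

We claim that, once $\Lambda$ exceeds a constant $\Lambda_0$,

$$\max_{F,F'}\big|\langle\varphi_{cnt}(F),\varphi_{cnt}(F')\rangle-\bar\kappa(F,F')\big|\le D^{-r}.\tag{10}$$

If $x\le1/2<y$, the inner product is zero. Checking the four corners of $[0,\frac12]\times[\frac12,1]$ shows that $x+y-\frac52xy\ge\frac14$. The error is then at most $e^{-\Lambda/4}$. The case $y\le1/2<x$ is the same.

Complementing both graphlets preserves $\bar\kappa$, so it remains to treat $x,y\le1/2$. By (3) and Cauchy–Schwarz, it suffices to bound $\sum_{|T|\ge r}g_T(F)^2$ for $x\le1/2$.

- If $x\ge1/(2D)$, then by (9) the sum is at most $\bar\kappa(F,F)\le e^{-3\Lambda x/4}\le e^{-3\Lambda^{1-\alpha}/8}$.
- If $x<1/(2D)$, take $F'=F$ and use $1+D\omega\le(1+\omega)^D=e^{2\lambda D}$. By (8), the sum is at most
$$D^{-r}\sum_TD^{|T|}g_T(F)^2=D^{-r}e^{-2\Lambda x}\,\mathbb E(1+D\omega)^X\le D^{-r}e^{-2\Lambda x+\frac52D\Lambda x^2}\le D^{-r}.$$

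Both exponential bounds are below $D^{-r}$ for large $\Lambda$, which proves (10).

We can now state the choice of map. Fix a constant $m_1$ that bounds the dimension of $\varphi_{cnt}$ and satisfies $m_1^b\ge\Lambda_0$. Use $\varphi_{cnt}$ exactly when $\beta<1$, $m\ge m_1$ and $\Lambda>m^b$. In all other cases (4) holds and Steps 2–4 apply.

When $\varphi_{cnt}$ is used, $D^{-r}\le m^{-A}$. On symmetric laws, $\kappa$ and $\bar\kappa$ define the same MMD. By (10), the errors in (a) and (b) are therefore at most $4m^{-A}$ and $2m^{-A/2}$.

For the variance, let $\bar\chi_H(F)=\mathbb E_\pi\chi_H(\pi F)=\mathbb E_\pi\psi_H(\pi F)$. Then $\bar\kappa(F,F')=\mathbb E_H\bar\chi_H(F)\bar\chi_H(F')$, and Jensen's inequality gives $\operatorname{Var}\bar\chi_H\le\operatorname{Var}\psi_H$. For independent uniform samples $F,F'$ from one graph, (10) and (6) yield

$$\operatorname{Var}\varphi_{cnt}\le\mathbb E\bar\kappa(F,F)-\mathbb E\bar\kappa(F,F')+2m^{-A}=\mathbb E_H\operatorname{Var}\bar\chi_H+2m^{-A}\le2\lambda k+2m^{-A}.$$

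Thus (a), (b) and (7) hold in every case.

**Step 6: finite $s$ and $m$.** If $\ell>s$, then (c) is trivial, because its left side is at most 4. Assume $\ell\le s$.

We use Bernstein's inequality in Hilbert space [18, Lemma 2]. For iid centred vectors with $\|\xi_i\|\le M$, with probability at least $1-\delta/2$,

$$\Big\|\frac1s\sum_i\xi_i\Big\|\le\frac{2M\ell}s+\sqrt{\frac{2\ell\,\mathbb E\|\xi_1\|^2}s}.$$

Let $P,Q$ be the laws of the two graphs. Condition on $\varphi$, and take $\xi_i=\varphi(F_i)-\varphi(F_i')-(P\varphi-Q\varphi)$ and $M=4$. Use $\operatorname{Var}\varphi\le1$ in general, and (7) for the uniform sampler. We get

$$\epsilon:=\|\mathbf z-\mathbf z'-(P\varphi-Q\varphi)\|\le C(\eta+m^{-A/2}).$$

Intersect this event with the one in (a), and call the bound there $\Delta$. Then

$$\Big|\|\mathbf z-\mathbf z'\|^2-\mathrm{MMD}^2\Big|\le\Delta+2(\mathrm{MMD}+\sqrt\Delta)\epsilon+\epsilon^2\le2\Delta+2\epsilon\,\mathrm{MMD}+2\epsilon^2 .$$

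Since $\mathrm{MMD}\le2$ and $A/2\ge2\beta$, this proves (c). □

### 3.6. Proof of the lower bounds

*Proof of Theorem 2.* Parts (a) and (b) use rank arguments, and (c) uses Le Cam's two-point method.

**Step 1: many types of equal weight.** Fix an integer $L\ge3$ with $6\beta/(L-2)<\gamma$. Let $k$ be the least integer with $k^{(L-2)k}\ge2m$. As $m\to\infty$, we have $(L-2)k\log k=(1+o(1))\log m$.

Let $\mathcal T$ be the set of types with $r=(L+1)k-1$ edges and no isolated node. Adding $Lk$ edges to a fixed Hamiltonian path shows that, for large $k$,

$$|\mathcal T|\ge\frac1{k!}\binom{d-k+1}{Lk}\ge k^{-k}\Big(\frac k{4L}\Big)^{Lk}\ge k^{(L-2)k}\ge2m .$$

Each frequency with $r$ edges has probability $w=p^r(1-p)^{d-r}$. We have $\log(1/p)=2\beta\log k+O(1)$ and $pd=O(k)$. Hence, for large $m$,

$$(2e)^{-2k}w=m^{-2\beta(L+1)/(L-2)+o(1)}\ge m^{-2\beta-\gamma}.\tag{11}$$

Let $B$ be uniform over all $2^d$ graphlets. The functions $e_T(B)=n_T^{-1/2}\sum_{H\in T}\chi_H(B)$, for $T\in\mathcal T$, are orthonormal, centred and invariant under relabelling.

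**Step 2: proof of (a).** Split the $v$ nodes into $k$ parts, each of size at least $v/(2k)$. Let $\mathcal G_B$ join parts $i$ and $j$ completely when $ij\in B$, with no other edges. Let $P_B=S_k(\mathcal G_B)$. A sample meets every part with probability

$$\rho\ge k!/(2k)^k\ge(2e)^{-k}.$$

On this event the sampled graphlet is distributed as $\pi B$. For any other assignment of the sampled nodes to parts, $\chi_H(F)$ equals a character $\chi_{H'}(B)$ in which a missed part is an isolated node of $H'$. Such characters are orthogonal to every $e_T$. Therefore

$$\mathbb E_B\big[e_T(B)\,P_B\chi_H\big]=\rho\,n_T^{-1/2}\,\mathbf 1_{H\in T}\qquad(T\in\mathcal T).\tag{12}$$

Let $B'$ be an independent copy of $B$, and put

$$\mathcal E(B,B')=\|Z(\mathcal G_B)-Z(\mathcal G_{B'})\|^2-\mathrm{MMD}(P_B,P_{B'})^2.$$

Expand both squares, using (2). Terms depending on only one of $B,B'$ are orthogonal to $e_T(B)e_{T'}(B')$. With $Z_T=\mathbb E_B[e_T(B)Z(\mathcal G_B)]\in\mathbb R^m$, (12) gives

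$$\mathbb E\big[\mathcal E(B,B')\,e_T(B)e_{T'}(B')\big]=2\big(\rho^2w\,\mathbf 1_{T=T'}-\langle Z_T,Z_{T'}\rangle\big).$$

The Gram matrix of the $Z_T$ has rank at most $m$. So the matrix on the right has the eigenvalue $2\rho^2w$ with multiplicity at least $|\mathcal T|-m\ge m$. By Bessel's inequality and (11),

$$(\mathbb E\,\mathcal E^2)^{1/2}\ge2\rho^2w\sqrt m\ge m^{1/2-2\beta-\gamma}.$$

Some pair $(B,B')$ attains this bound. For random $Z$, average over $Z$ before choosing the pair.

**Step 3: proof of (b).** Since $|\mathcal T|>m$, the span of the $e_T$ contains some $h\ne0$ with $\mathbb E_B[h(B)\varphi(B)]=0$. Scale it so that $\mathbb E|h|=2$. As $h$ is centred and invariant, $P=2^{-d}h_+$ and $Q=2^{-d}h_-$ are symmetric laws, and $P\varphi=Q\varphi$. By (2) and Parseval's identity, $\mathrm{MMD}(P,Q)^2=w\,\mathbb Eh^2\ge4w$. Now apply (11).

**Step 4: proof of (c).** Declare each of $k$ nodes a *hub* independently with probability $x$, and join every pair that contains a hub. Call the resulting law $P_x$. It is the limit, as $v\to\infty$, of the uniform-sampling law of the $v$-node graph with $\lfloor xv\rfloor$ hubs.

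Take the second graph to be empty, and let $M(x)$ be the squared MMD between $P_x$ and the point mass at $\emptyset$. Then $M(0)=0$. A graphlet with $j$ hubs has at least $jk/4$ edges. By (2) and Jensen's inequality,

$$\sqrt{M(x)}\ge1-\mathbb E_{F\sim P_x}\kappa(F,\emptyset)\ge1-\exp\big(-kx(1-e^{-\lambda k/4})\big).$$

Put $x_*=k^{2\beta-2}\le1$. Since $\lambda k\le R^2$ and $\lambda k^2x_*=R^2$, we get $M(x_*)\ge c_0$ for some $c_0=c_0(R)>0$.

Write $x=\sin^2t$. Divide $[0,\arcsin\sqrt{x_*}]$ into at most $5k^{\beta-1/2}\sqrt s$ intervals of length at most $1/(2\sqrt{sk})$. At the endpoints $t,t'$ of one of them, the values of $M$ differ by at least $c_0k^{1/2-\beta}/(5\sqrt s)$.

The $s$ samples are functions of $sk$ independent hub indicators. The two laws of these indicators have Hellinger affinity $\cos^{sk}(t-t')$. Their total variation distance is therefore at most

$$\sqrt{1-\cos^{2sk}(t-t')}\le\sqrt{sk}\,|t-t'|\le1/2.$$

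For sufficiently large finite $v$, the gap in $\mathrm{MMD}^2$ is at least half as large, and the total variation distance is at most $3/5$. On one of the two pairs of graphs, any estimator then errs by at least half of the gap with probability at least $(1-3/5)/2=1/5$. □

**Remark (symmetry is needed).** Let $\sigma=R/k$, and let $k$ be least with $d\ge2m$. Repeat Step 2 with the point masses at $B$ in place of $P_B$, and with the $d$ single-edge characters in place of the $e_T$. Some pair then has error at least $2p(1-p)^{d-1}\sqrt m\ge c(R)\,m^{-1/2}$.

## 4. NUMERICAL EXAMPLE

We have not optimized the constant in Theorem 1. However, (5) shows that the feature error of $\varphi_{par}$ never exceeds $4\tau$, and $\tau$ can be bounded by hand.

Take $\sigma=0.1$ and $k=7$, two values that appear in the experiments of [1]. Then $d=21$ and $p\le0.005$, and exactly nine types have at most three edges. With $m=18$, the feature error is therefore at most

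$$4\binom{21}4(0.005)^4<1.5\times10^{-5}$$

for all symmetric laws and every draw of the features. In comparison, the first term of (1) exceeds $0.07$ at $m=5000$. The sampling error must be added in both cases.

## 5. CONCLUSION

Grouping Fourier frequencies by isomorphism type improves the feature term in the GSA-$\varphi$ concentration inequality for the Gaussian kernel. Averaging over disjoint blocks of nodes improves the sampling term. At the scale $\sigma\asymp1/k$, with uniform sampling and $s\ge k$, the error falls from $m^{-1/2}+s^{-1/2}$ to $m^{-3/2}+(ks)^{-1/2}$, and the exponents are optimal.

Two questions remain. We have not bounded the cost of the one-time selection of frequencies. Our features are also computed digitally, and we do not know whether optical hardware can reach the same rate for this kernel.
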